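# Repulsion Prevents Overfitting: Dimension-Free Generalization for Workers That Span a Valley

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study why keeping workers apart in distributed training helps their average generalize. Flatness alone cannot guarantee this, since flat minima may overfit even for convex losses. We prove that the Mean Valley measure (MV) of Dimlioglu and Choromanska does control generalization, once it is compared with the radius $R$ of the valley containing the workers. For every bounded continuous loss, and for all worker configurations at once, the generalization gap of the average is at most $2G\sqrt{R^2-\mathrm{MV}^2}$ plus a sampling term, where $G$ bounds the training gradients over the valley. The bound is determined by the training data and needs no dimension, prior, weight norm, convexity or assumption on the algorithm. We then show that a push that dominates the pull stabilizes the average on every landscape. In particular, with push $\lambda$, $M$ workers and $n$ samples, the stationary law of noisy pull-push training on Lipschitz losses has expected gap $O(1/\sqrt{\lambda n}+1/\sqrt M)$ at every noise level. Finally, we determine the minimax risk of problems whose near-minimizers can be averaged without a loss barrier, and show that pull-push training attains it.

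## 1 Introduction

Suppose $M$ workers train models $x_1,\dots,x_M$ on an IID sample $S=(z_1,\dots,z_n)$ and return their average $x_A$. The quantity of interest is the generalization gap at $x_A$, where

$$
\operatorname{gap}(x)=L(x)-L_S(x),\qquad L(x)=\mathbb E_z\,\ell(x,z),\qquad L_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i).\tag{1}
$$

Most distributed methods drive the workers toward agreement. Dimlioglu and Choromanska [2025] found that it pays to resist this. Their Distributed Pull-Push Force (DPPF) algorithm spreads the workers across a valley of the training loss, and the resulting average outperforms synchronous training. They support this with a PAC-Bayes bound that improves with the spread. That bound assumes a Gaussian posterior whose variance is proportional to the spread, assumes a growth condition on its mean, and contains a term proportional to the dimension.

This leaves open whether spreading the workers can, by itself, keep their average from overfitting. We show that it can. Our contributions are the following:

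- We bound the gap of the average by the amount by which the workers fall short of spanning their valley (Theorem 1). The bound is dimension-free and holds for non-convex losses, however the workers were produced.
- We prove that when the push dominates, the DPPF force has a unique equilibrium center for every loss, and that this center is uniformly stable (Theorem 2).
- We bound the stationary gap of noisy pull-push training independently of both the dimension and the noise level (Theorem 3).
- We show that pull-push training is minimax optimal on landscapes where near-minimizers can be averaged (Theorem 4).

**Motivating Example** Section 7 gives a convex problem whose zero-training-loss set is a unit disc. Put two workers at the ends of a chord. Every chord gives the same training loss and the same valley, yet the test loss of the midpoint is proportional to $\sqrt{1-\mathrm{MV}^2}$, where MV is half the chord length. Collapsed workers overfit by a constant, and antipodal workers do not overfit at all. Theorem 1 says that this square-root law is an upper bound in every landscape.

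## 2 Related Work

**Data Parallel Training** Elastic averaging pulls workers toward a moving-average center [Zhang et al., 2015]. Disagreement between workers has since been analyzed as an implicit penalty on curvature [Gu et al., 2023, Zhu et al., 2023, Wang and Johansson, 2026]. These analyses connect disagreement to flatness, whereas we connect it directly to the test loss.

**Flat Minima and Generalization** The flat-minima hypothesis [Hochreiter and Schmidhuber, 1997] is usually formalized by PAC-Bayes bounds, which depend on a prior and on the dimension or the weight norm [Dziugaite and Roy, 2017, Foret et al., 2021]. Known counterexamples limit what the landscape alone can promise. For convex losses, a unique empirical minimizer can overfit [Shalev-Shwartz et al., 2010, Burla and Livni, 2026], and so can a perfectly flat one [Schliserman et al., 2025]. For Langevin dynamics at inverse temperature $\beta$, Harel et al. [2025] prove a bound of order $\sqrt{\beta/n}$ at all times. Theorem 3 concerns stationarity and has no dependence on $\beta$.

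**Stability** The closest results to Theorem 1 are the bounds for data-dependent sets of Foster et al. [2019] and Tuci et al. [2025]. They assume that the set is stable, and they pay for its diameter or complexity. We assume no stability, and most points of our sets may overfit. Our dyadic leave-out argument is adapted from Feldman and Vondrák [2019] and Bousquet et al. [2020]. Soloff et al. [2024] stabilize arbitrary algorithms by retraining on subsamples, which offers another route to the upper rate in Theorem 4. Our workers all see the same data.

**Centers and Repulsion** Centers of consistent sets are classical estimators [Herbrich et al., 2001, Eldar et al., 2008]. Rewarding the variance of *predictions* underlies negative correlation learning and Q-aggregation [Liu and Yao, 1999, Dai et al., 2012]. We also borrow three tools: the relation between variance and circumradius [see Lim and McCann, 2022], the farthest-point iteration of Bădoiu and Clarkson [2003], and the comparison of a particle system with a convex mean-field limit [Nitanda, 2024].

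## 3 Preliminary

Parameters lie in a compact convex set $\Omega\subset\mathbb R^d$ of diameter $D>0$. Each loss $\ell(\cdot,z)$ is continuous with values in $[0,1]$. The data domain is countable, which only serves to avoid measurability questions. All workers optimize the same $L_S$, as happens when shards are reshuffled.

A *symmetry* is a Euclidean isometry of $\Omega$ onto itself that preserves every $\ell(\cdot,z)$, such as a permutation of hidden units. For a compact set $A$, we write $c(A)$ and $\operatorname{rad}(A)$ for the center and radius of its smallest enclosing ball.

## 4 Mean Valley Measure and Valley Geometry

We use the relaxed Mean Valley measure, which is the version that DPPF optimizes:

$$
\mathrm{MV}=\frac1M\sum_{m=1}^M\|x_m-x_A\|.
$$

A *valley* at level $t\in[0,1]$ is a connected component $K(t)$ of $\{x\in\Omega:L_S(x)\le t\}$. For $s\ge t$, let $K(s)$ be the component of $\{L_S\le s\}$ that contains it, and put $R(s)=\operatorname{rad}K(s)$. Workers in $K(t)$ always have $\mathrm{MV}\le R(t)$, and they can always reach $\mathrm{MV}\ge(1-1/M)R(t)$ (Lemma 1).

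Given a height $\Delta\in[4/n,1]$, three numbers describe the landscape just above the valley.

- The **flare** $\sigma$ is any number with $R(t+s)^2\le R(t)^2+\sigma s$ for all $s\in[1/n,\Delta]$.
- The **steepness** $G$ is any number such that every *training* loss $\ell(\cdot,z_i)$ is $G$-Lipschitz on the convex hull of $K(t+\Delta)$.
- The **valley count** $N$ is the maximum, over $s\in[t,t+\Delta]$, of the number of components of $\{L_S\le s\}$ that meet $\{L_S\le s-1/n\}$. Components related by a symmetry count once.

Convex losses have $N=1$. If the losses are $G$-Lipschitz on all of $\Omega$, a packing argument gives $N\le(1+2GDn)^d$. So $\log N$ never exceeds the cost of parameter counting.

## 5 Distributed Pull-Push Force

With pull $\alpha\ge0$ and push $\lambda>0$, DPPF moves a worker at $x$ by $(c-x)(\alpha-\lambda/\|x-c\|)$, where $c$ is the communicated center. Together with its gradient steps, the worker therefore descends the energy

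$$
E_c(x)=L_S(x)+V(\|x-c\|),\qquad V(s)=\tfrac\alpha2s^2-\lambda s.\tag{2}
$$

Here the learning rate and the communication period are absorbed into $\alpha$ and $\lambda$. We call $x\in\Omega$ an *$\varepsilon$-response* to $c$ if $E_c(x)\le\min_\Omega E_c+\varepsilon$. We say that *the push dominates* if $\lambda\ge2\alpha D$, and we then write

$$
\gamma=\frac{\lambda}{4D}.
$$

We analyze two forms of the method. The first keeps the DPPF force unchanged. It uses long local phases and a moving-average center.

> **Algorithm 1: Pull-Push Training with Local Solves**
>
> **Input:** $\alpha,\lambda$, accuracy $\varepsilon$, rounds $T\ge1$, any $c_0\in\Omega$.
>
> For $j=0,\dots,T-1$:
> 1. Each worker $m$ computes an $\varepsilon$-response $x_m$ to $c_j$.
> 2. Set $c_{j+1}=c_j+\frac2{j+2}(x_A-c_j)$.
>
> **Return** $c_T$.

The second uses only gradients and noise. Each worker's distance is replaced by the root-mean-square distance $\rho=(\frac1M\sum_m\|x_m-x_A\|^2)^{1/2}$, which changes nothing when the workers are equidistant from $x_A$. With reflection at the boundary of $\Omega$, the dynamics is

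$$
dx_m=\Big[-\nabla L_S(x_m)+(x_A-x_m)\Big(\alpha-\frac\lambda\rho\Big)\Big]dt+\sqrt{2/\beta}\,dW_m .
$$

This is a Langevin system, and its stationary law on $\Omega^M$ is

$$
\pi_S\ \propto\ \exp\Big(-\beta\Big[\sum_{m=1}^ML_S(x_m)+M\,V(\rho)\Big]\Big).\tag{3}
$$

## 6 Theoretical Analysis

We first bound the gap of an arbitrary configuration, then turn to the forces, and finally show optimality. All proofs are in Appendix A.

**Theorem 1 (Spanning the Valley Tightens the Generalization Gap).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, the following holds simultaneously for all $t\in[0,1]$, all $\Delta\in[4/n,1]$, all valleys $K(t)$, all $M$, and all workers $x_1,\dots,x_M\in K(t)$:*

$$
\boxed{\;|\operatorname{gap}(x_A)|\le2G\sqrt{R(t)^2-\mathrm{MV}^2}+\Big(\frac6{\sqrt\Delta}+4G\sqrt\sigma\,\log_2n\Big)\sqrt{\frac pn},\qquad p=\log\frac{8n^3N}\delta.\;}
$$

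The mechanism is geometric. Widely spread workers pin their average to the center of the valley's enclosing ball. Deleting $k$ samples lowers the landscape by at most $k/n$, so the squared radius of the valley grows by $O(\sigma k/n)$. Its center can then move by only $O(\sqrt{\sigma k/n})$, even if every minimizer jumps across the valley.

A bounded flare is automatic at most levels. This gives a guarantee for valleys of any shape.

**Corollary 1 (Maximizers of MV Generalize).** *On the event of Theorem 1, take any valley $K(t_0)$ and any $\Delta\ge4/n$ with $t_0+\Delta\le1$. Let $r=R(t_0+2\Delta)$, and let $G$ and $N$ refer to the levels $[t_0,t_0+2\Delta]$. For at least half of the levels $t\in[t_0,t_0+\Delta]$, every $M$-tuple that maximizes MV in $K(t)$ satisfies*

$$
|\operatorname{gap}(x_A)|\le\frac{3Gr}{\sqrt M}+6\,(1+Gr\log_2n)\sqrt{\frac p{n\Delta}} .
$$

In the experiments of Dimlioglu and Choromanska, the workers settle at distance $r=\lambda/\alpha$ from their average. The next statement covers the ideal form of that state.

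**Corollary 2 (Workers at a Fixed Width).** *Suppose the workers lie on the sphere of radius $r$ about $x_A$ and minimize $L_S$ over the part of that sphere in $\Omega$. Let their loss be $t=L_S(x_A)+\Delta$, with $\Delta\ge4/n$. Suppose $L_S$ is convex along every segment of length at most $3r$ that starts at $x_A$. On the event of Theorem 1,*

$$
|\operatorname{gap}(x_A)|\le(6+7Gr\log_2n)\sqrt{p/(n\Delta)} .
$$

Thus the guarantee comes from filling a valley and pressing against its walls, rather than from the width of the valley. When the push dominates, the forces give a guarantee with no condition on the flare or the valley count.

**Theorem 2 (DPPF: A Unique and Stable Center).** *Suppose the push dominates. For every sample $S$ there is a point $c_S\in\Omega$ with the following properties.*

1. *If all workers are $\varepsilon$-responses to their own average, then $\|x_A-c_S\|^2\le\varepsilon/\gamma$.*
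2. *Algorithm 1 satisfies $\|c_T-c_S\|^2\le4D^2/T+\varepsilon/\gamma$.*
3. *If $S$ and $S'$ differ in one example, then $\|c_S-c_{S'}\|^2\le2/(\gamma n)$.*

*If every loss is $G$-Lipschitz on $\Omega$, then*

$$
|\mathbb E\operatorname{gap}(c_T)|\le G\sqrt{\frac2{\gamma n}}+2G\sqrt{\frac{4D^2}T+\frac\varepsilon\gamma}.
$$

The noisy dynamics needs no local solver.

**Theorem 3 (Noisy Pull-Push: No Overfitting at Any Noise Level).** *Suppose the push dominates and every loss is $G$-Lipschitz on $\Omega$. Draw the workers from $\pi_S$. For every $\beta>0$, every dimension and every $M$,*

$$
\boxed{\;|\mathbb E\operatorname{gap}(x_A)|\le2G\sqrt{\frac D{\lambda n}}+\frac{6GD}{\sqrt M}.\;}
$$

Both bounds improve as $\lambda$ grows. This is the monotonicity that Dimlioglu and Choromanska proposed, now with no assumption on a posterior. The price is training loss. An $\varepsilon$-response can lie up to $\lambda D+\varepsilon$ above $\min L_S$, and the average may land on a barrier. Following the idea of linear mode connectivity [Frankle et al., 2020], we measure the barrier by

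$$
b_\Delta(S)=\max\big\{L_S(x):x\in\operatorname{conv}\{L_S\le\min L_S+\Delta\}\big\}-\min L_S .
$$

Any training loss with convex sublevel sets has $b_\Delta\le\Delta$.

**Theorem 4 (DPPF: Minimax Optimality on Barrier-Free Landscapes).** *Let $2/n\le\Delta\le1/16$.*

1. *For $G$-Lipschitz losses, run Algorithm 1 with $\lambda=\Delta/(2D)$, $\alpha\le\lambda/(2D)$, $\varepsilon=1/n$ and $T=\lceil n\Delta\rceil$. Then*
$$
\mathbb EL(c_T)-\min L\le\mathbb E\,b_\Delta(S)+\frac{11GD}{\sqrt{n\Delta}} .
$$
2. *There are a domain with $D\le2$, a $1$-Lipschitz loss, and a family of distributions, each with $\mathbb E\,b_\Delta(S)\le5\Delta$, such that every learning rule $\hat x\in\Omega$ satisfies, for one of them,*
$$
\mathbb EL(\hat x)-\min L\ge\frac1{150}\Big(\Delta+\frac1{\sqrt{n\Delta}}\Big).
$$

The minimax excess risk over problems with $G\le1$, $D\le2$ and $\mathbb Eb_\Delta\le5\Delta$ is therefore $\Theta(\Delta+1/\sqrt{n\Delta})$. At $\Delta=n^{-1/3}$ it is $\Theta(n^{-1/3})$, and $\lceil n^{2/3}\rceil$ communication rounds suffice.

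## 7 Ablations

**Removing the Push** Set $\lambda=0$ in (3) and let $\beta\to\infty$. If the empirical minimizer is unique, all workers collapse onto it, for every $\alpha$ and $M$. Burla and Livni [2026, Theorem 1] give a Lipschitz convex problem in dimension $6n$ where this minimizer has constant excess risk with probability at least $1/2$. So weakening the pull cannot replace the push.

**Removing the Spread** The spread term of Theorem 1 is sharp up to a constant, and the flare term is sharp up to logarithms. This holds already for a single convex valley.

**Proposition 1.** *For every $n\ge4$ and $\sigma\in[0,n]$, there is a problem with convex losses and $G=1/2$ for which the following holds with probability at least $1/2$. The valley $K(0)$ has $R(0)=1$, flare $\sigma$ and $N=1$. For every $r\in[0,1]$, it contains two workers with $\mathrm{MV}=r$ and*

$$
\operatorname{gap}(x_A)\ge\frac G2\sqrt{R(0)^2-\mathrm{MV}^2+\sigma/n}.
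$$

For $\sigma=0$ this problem has $D=2$. If $\lambda/\alpha<D/2$, the two workers with $r=\lambda/\alpha$ are exact responses to their average, and their gap does not decay with $n$. Hence the condition $\lambda/\alpha\ge2D$ in Theorem 2 is necessary up to a factor of four.

## 8 Final Remarks

**Limitations.** Our results are statistical. The radius and the valley count are determined by the training set but may be hard to compute, and we do not claim numerically non-vacuous bounds for deep networks. Algorithm 1 requires approximate global minimization of (2), and the noisy dynamics may take exponentially long to mix. We give no finite-time guarantee that DPPF with a few SGD steps per round spans its valley. For convex losses, regularization attains the faster rate $n^{-1/2}$.

**Conclusion.** The average of workers that span a valley generalizes, even when each worker overfits and the dimension is arbitrary. A dominant push supplies the needed stability on every landscape, and does so at the optimal rate when near-minimizers can be averaged. It remains open which landscapes local gradient steps can span efficiently.

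# Supplementary Material

## A Full Proofs of Theoretical Analysis

### A.1 Valley Geometry

Parts (a) and (b) of the first lemma are classical. The second lemma is a one-sided maximal inequality.

**Lemma 1.** *Let $A\subset A'$ be nonempty compact sets. Then $c(A)\in\operatorname{conv}A$, and:*

- *(a) workers in $A$ satisfy $\|x_A-c(A)\|^2\le\operatorname{rad}(A)^2-\mathrm{MV}^2$;*
- *(b) $\|c(A)-c(A')\|^2\le\operatorname{rad}(A')^2-\operatorname{rad}(A)^2$;*
- *(c) some $M$ workers in $A$ have $\mathrm{MV}\ge(1-1/M)\operatorname{rad}(A)$.*

*Proof.* Write $c=c(A)$ and $R=\operatorname{rad}(A)$. Every random point $Y\in A$ satisfies

$$
\mathbb E\|Y-\mathbb EY\|^2+\|\mathbb EY-c\|^2=\mathbb E\|Y-c\|^2\le R^2.\tag{4}
$$

Taking a uniformly random worker and using Jensen's inequality gives (a).

The point $c$ lies in the convex hull of the points of $A$ at distance $R$ from it. Otherwise a hyperplane would strictly separate $c$ from them, and a small move of $c$ toward it would shrink the enclosing ball. So there is a random $Y\in A$ with mean $c$ and $\|Y-c\|=R$. Applying (4) for the set $A'$ to this $Y$ gives (b).

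For (c), let the workers be independent copies of $Y$. By Cauchy-Schwarz,

$$
R\cdot\mathrm{MV}\ge\frac1M\sum_m\langle x_m-c,\,x_m-x_A\rangle=R^2-\|x_A-c\|^2 .
$$

The right-hand side has expectation $(1-1/M)R^2$. ∎

**Lemma 2.** *Let $r=R(t_0+2\Delta)$. The levels $t\in[t_0,t_0+\Delta]$ at which $\sigma=2r^2/\Delta$ is not a valid flare have measure at most $\Delta/2$.*

*Proof.* Call these levels bad. Each bad $t$ has a witness $s\in[1/n,\Delta]$ with $R(t+s)^2-R(t)^2>\sigma s$. If $r=0$ there are no bad levels, so let $r>0$ and fix $\xi>0$.

Choose a bad $t_1$ within $\xi$ of the infimum of all bad levels, with witness $s_1$. Choose $t_2$ in the same way among the bad levels that are at least $t_1+s_1$, and continue. Since $R$ is nondecreasing, $\sigma\sum_js_j\le r^2$. Hence $\sum_js_j\le\Delta/2$, and the process stops within $n$ steps. The intervals $[t_j-\xi,t_j+s_j]$ cover the bad levels. Let $\xi\to0$. ∎

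### A.2 Mean Valley and Generalization Guarantees

**Proof of Theorem 1.**

**Step 1: Valleys with a block of data removed.** A *window* is a cyclic interval $I\subset\{1,\dots,n\}$ whose length is a power of two not exceeding $n/4$. Repeated halving splits it into *blocks*, from $I$ itself down to singletons. Each block $U\ne I$ has a parent $U^+$. Put $f_U=\frac1n\sum_{i\notin U}\ell(\cdot,z_i)$, so that

$$
f_{U^+}\le f_U\le L_S\le f_U+|U|/n.\tag{5}
$$

Fix a window $I$ and a level $u\in\{0,\frac1n,\dots,1\}$. A *$U$-cell* is a component of $\{f_U\le u+2|U|/n\}$ that meets $\{f_U\le u\}$. Cells are compact, and by uniform continuity there are finitely many. By (5), each $U$-cell $X$ lies in a unique $U^+$-cell $X^+$, and hence in a unique $I$-cell.

Let $N_U$ be the number of $U$-cells up to symmetry. When it is nonzero, put $p_U=\log(8n^3N_U/\delta)$. The $U$-cells, the cells containing them, $p_U$ and $p_I$ are all determined by the samples outside $U$.

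**Step 2: Truncating steep examples.** For an $I$-cell $W$, let $\Lambda_W(z)\in[0,\infty]$ be the Lipschitz constant of $\ell(\cdot,z)$ on $\operatorname{conv}W$. With $q=p_I/|I|$, define

$$
G_W=\inf\{a\ge0:\Pr_z(\Lambda_W(z)>a)\le q\}\in[0,\infty].
$$

Then $\Pr(\Lambda_W>G_W)\le q$ and $\Pr(\Lambda_W\ge G_W)\ge\min(q,1)$. Set

$$
\ell_W(x,z)=\ell(x,z)\mathbf 1\{\Lambda_W(z)\le G_W\},\qquad g_W(x,z)=\mathbb E_{z'}\ell_W(x,z')-\ell_W(x,z).
$$

For every $z$, the function $\ell_W(\cdot,z)$ is $G_W$-Lipschitz on $\operatorname{conv}W$.

**Step 3: The good event.** For every $I$-cell $W$ we require:

- **(E1)** $\Lambda_W(z_i)\ge G_W$ for some $i\in I$.
- **(E2)** $\Lambda_W(z_i)>G_W$ for at most $3p_I$ indices $i\in I$.
- **(E3)** $\big|\frac1{|I|}\sum_{i\in I}g_W(c(W),z_i)\big|\le\sqrt{p_I/(2|I|)}$.

If $G_W<\infty$, we also require, for every block $U\ne I$ and every $U$-cell $X\subset W$,

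$$
\Big|\frac1{|U|}\sum_{i\in U}\big[g_W(c(X),z_i)-g_W(c(X^+),z_i)\big]\Big|\le G_W\|c(X)-c(X^+)\|\sqrt{\frac{2p_U}{|U|}}.\tag{E4}
$$

Condition on the samples outside $I$. Then (E1) fails with probability at most $e^{-p_I}$. The count in (E2) is binomial with mean at most $p_I$, so (E2) fails with probability at most $e^{(e-1)p_I-3p_I}\le e^{-p_I}$. By Hoeffding's inequality, (E3) fails with probability at most $2e^{-p_I}$.

Condition instead on the samples outside $U$. The summands in (E4) are then independent and centered, and lie in an interval of length $2G_W\|c(X)-c(X^+)\|$. So (E4) fails with probability at most $2e^{-p_U}$.

Cells related by a symmetry give identical events. Each triple $(I,U,u)$ therefore contributes a failure probability of at most $4N_Ue^{-p_U}=\delta/(2n^3)$. There are at most $n^2$ pairs $(I,U)$ and at most $2n$ levels. Hence all requirements hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

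**Step 4: Comparing cells with valleys.** Take any $t$, $\Delta$, valley and workers as in the theorem. Put $u=\lceil nt\rceil/n$. Let $k$ be the largest power of two with $k\le n\Delta/4$, so that $k>n\Delta/8$. Fix a window $I$ of length $k$.

For each block $U$, the connected set $K(t)\subset\{f_U\le u\}$ lies in a $U$-cell $X_U$, and $X_U^+=X_{U^+}$. By (5), $L_S\le u+3|U|/n\le t+4|U|/n$ on $X_U$. Since $X_U$ is connected,

$$
K(t)\subset X_U\subset K(t+4|U|/n)\subset K(t+\Delta).\tag{6}
$$

Next let $s=u+2|U|/n$, which lies in $[t,t+\Delta]$. Every $U$-cell contains a point with $f_U\le u$, and so with $L_S\le s-1/n$. The component of $\{L_S\le s\}$ through that point lies inside the cell. If two such components are related by a symmetry, so are their cells. Hence $N_U\le N$ and $p_U\le p$.

Write $W=X_I$ and $c_U=c(X_U)$. By (E1) and (6), $G_W\le G$. By Lemma 1, (6) and the definition of the flare,

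$$
\|c_U-c_{U^+}\|^2\le\frac{8\sigma|U|}n,\qquad\|x_A-c_{\{i\}}\|^2\le R(t)^2-\mathrm{MV}^2+\frac{4\sigma}n.\tag{7}
$$

All these points lie in $\operatorname{conv}W$.

**Step 5: Chaining.** For each $i\in I$,

$$
g_W(x_A,z_i)=g_W(c_I,z_i)+\sum_{U\ni i,\ U\ne I}\big[g_W(c_U,z_i)-g_W(c_{U^+},z_i)\big]+\big[g_W(x_A,z_i)-g_W(c_{\{i\}},z_i)\big].
$$

We average over $i\in I$ and bound each part in absolute value.

- By (E3), the first term contributes at most $\sqrt{p/(2k)}$.
- By (E4) and (7), each of the $\log_2k$ block sizes contributes at most $4G\sqrt{\sigma p/n}$.
- By (7), the last term is at most $2G\sqrt{R(t)^2-\mathrm{MV}^2}+4G\sqrt{\sigma/n}$.

Truncation lowers the population loss by at most $p/k$. By (E2), it lowers the mean loss on the window by at most $3p/k$. So it changes their difference by at most $3p/k$.

Now average over the $n$ windows of length $k$, which cover every index equally often. Since $p\ge1$ and $1+\log_2k\le\log_2n$,

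$$
|\operatorname{gap}(x_A)|\le2G\sqrt{R(t)^2-\mathrm{MV}^2}+4G\log_2n\,\sqrt{\frac{\sigma p}n}+\sqrt{\frac p{2k}}+\frac{3p}k .
$$

If $p/k\le2/9$, the last two terms sum to at most $3\sqrt{p/(2k)}\le6\sqrt{p/(n\Delta)}$. Otherwise $6\sqrt{p/(n\Delta)}\ge3\sqrt{p/(2k)}>1$, and the theorem follows from $|\operatorname{gap}|\le1$. ∎

**Proof of Corollary 1.** By Lemma 1(c), a maximizer has $R(t)^2-\mathrm{MV}^2\le2r^2/M$. By Lemma 2, the flare $2r^2/\Delta$ is valid for at least half of the levels. Substitute both into Theorem 1. ∎

**Proof of Corollary 2.** By convexity along segments, $x_A$ and all the workers lie in one valley $K(t)$. For the same reason, a point at distance $a\in[r,3r]$ from $x_A$ has loss at least $t+\Delta(a/r-1)$.

For $0\le s\le\Delta$, the connected set $K(t+s)$ therefore lies within distance $r(1+s/\Delta)$ of $x_A$. It follows that $R(t)=\mathrm{MV}=r$ and that $3r^2/\Delta$ is a valid flare. Apply Theorem 1. ∎

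### A.3 The Pull-Push Center

We use the exchange argument of Bousquet and Elisseeff [2002]. Suppose the losses are $G$-Lipschitz, and replacing one example moves a point $c_S$ by at most $h$. Let $S^i$ be $S$ with $z_i$ redrawn independently. Then $\mathbb E\operatorname{gap}(c_S)=\frac1n\sum_i\mathbb E[\ell(c_{S^i},z_i)-\ell(c_S,z_i)]$. Since the gap is $2G$-Lipschitz, every random $x\in\Omega$ satisfies

$$
|\mathbb E\operatorname{gap}(x)|\le Gh+2G\,\mathbb E\|x-c_S\|.\tag{8}
$$

**Proof of Theorem 2.** For $0\le s\le s'\le D$,

$$
V(s)-V(s')=(s'-s)\Big(\lambda-\alpha\frac{s+s'}2\Big)\ge\frac\lambda2(s'-s)\ge\gamma(s'^2-s^2).\tag{9}
$$

Let $c_S$ maximize the continuous function $e(c)=\min_\Omega E_c$ over $c\in\Omega$. If $x$ is an $\varepsilon$-response to any $c\in\Omega$, then

$$
E_c(x)\le e(c)+\varepsilon\le e(c_S)+\varepsilon\le E_{c_S}(x)+\varepsilon .
$$

The term $L_S(x)$ cancels, leaving $V(\|x-c\|)-V(\|x-c_S\|)\le\varepsilon$. Therefore

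$$
\|x-c_S\|^2\le\|x-c\|^2+\varepsilon/\gamma.\tag{10}
$$

Indeed, this follows from (9) if $\|x-c_S\|>\|x-c\|$, and is immediate otherwise.

*Part 1.* Take $c=x_A$ and average (10) over the workers. The averages of $\|x_m-c_S\|^2$ and $\|x_m-x_A\|^2$ differ by exactly $\|x_A-c_S\|^2$.

*Part 2.* Let $\theta=2/(j+2)$, and let $x$ be an $\varepsilon$-response to $c_j$. By (10),

$$
\begin{aligned}
\|(1-\theta)c_j+\theta x-c_S\|^2&=(1-\theta)\|c_j-c_S\|^2+\theta\|x-c_S\|^2-\theta(1-\theta)\|x-c_j\|^2\\
&\le(1-\theta)\|c_j-c_S\|^2+\theta\varepsilon/\gamma+\theta^2D^2 .
\end{aligned}
$$

By convexity, the same bound holds with $x_A$ in place of $x$. So $a_j=\|c_j-c_S\|^2-\varepsilon/\gamma$ obeys

$$
a_{j+1}\le\frac j{j+2}a_j+\frac{4D^2}{(j+2)^2}.
$$

Induction gives $a_j\le4D^2/(j+2)$ for $j\ge1$. In particular, a run with $\varepsilon=0$ converges to every maximizer of $e$, so the maximizer is unique.

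*Part 3.* Since $|L_S-L_{S'}|\le1/n$, an exact run for $S'$ is a run for $S$ with $\varepsilon=2/n$. It converges to $c_{S'}$. Let $T\to\infty$ in Part 2.

The bound on the gap now follows from (8). ∎

### A.4 The Noisy Dynamics

**Proof of Theorem 3.**

**Step 1: A mean-field center.** For a probability measure $\mu$ on $\Omega$, let $\bar\mu$ be its mean and let $r(\mu)^2=\int\|x-\bar\mu\|^2d\mu$. Let $\mathcal H(\mu)$ be its relative entropy with respect to the uniform law on $\Omega$. The functional

$$
F_S(\mu)=\int L_S\,d\mu+V(r(\mu))+\mathcal H(\mu)/\beta
$$

is weakly lower semicontinuous on a compact set, so it has a minimizer $\mu_*$. Write $c_*$ for its mean and $r_*=r(\mu_*)$. Finite entropy gives $r_*>0$. Since $r_*\le D$ and the push dominates,

$$
\gamma_*:=\frac\lambda{2r_*}-\frac\alpha2\ge\frac\lambda{4r_*}\ge\gamma.\tag{11}
$$

Direct expansion shows that every $\mu$ satisfies

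$$
V(r(\mu))=V(r_*)+\gamma_*r_*^2-\gamma_*\int\|x-c_*\|^2d\mu+\Psi(\mu),\tag{12}
$$

where

$$
\Psi(\mu)=\frac\lambda{2r_*}\big(r(\mu)-r_*\big)^2+\gamma_*\|\bar\mu-c_*\|^2 .
$$

Up to a constant, we thus have $F_S=F_0+\Psi$, with

$$
F_0(\mu)=\int\big(L_S(x)-\gamma_*\|x-c_*\|^2\big)d\mu+\mathcal H(\mu)/\beta .
$$

The functional $F_0$ is convex, and $\Psi((1-s)\mu_*+s\mu)=O(s^2)$ as $s\to0$. Minimality of $\mu_*$ gives $F_0(\mu_*)\le(1-s)F_0(\mu_*)+sF_0(\mu)+O(s^2)$. So $\mu_*$ also minimizes $F_0$. This and the Gibbs variational principle yield

$$
\mu_*\propto e^{-\beta(L_S(x)-\gamma_*\|x-c_*\|^2)},\qquad F_S(\mu)-F_S(\mu_*)\ge\Psi(\mu)\ge\gamma\|\bar\mu-c_*\|^2.\tag{13}
$$

**Step 2: The center is stable.** Let $\mu_*'$ and $c_*'$ belong to a sample $S'$ that differs from $S$ in one example. Adding the inequality in (13) for the two samples gives

$$
2\gamma\|c_*-c_*'\|^2\le\int(L_S-L_{S'})\,d(\mu_*'-\mu_*)\le\frac2n .
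$$

**Step 3: The average of $M$ workers stays near it.** Evaluate $\Psi$ at the empirical measure of the workers. By (3), (12) and (13), the density of $\pi_S$ with respect to $\nu=\mu_*^{\otimes M}$ is proportional to $e^{-\beta M\Psi}$. A random variable has nonpositive covariance with any decreasing function of itself. Hence $\mathbb E_{\pi_S}\Psi\le\mathbb E_\nu\Psi$, whatever the value of $\beta$.

Under $\nu$ we have $\mathbb E\|x_A-c_*\|^2=r_*^2/M\le D^2/M$. Put

$$
w=\frac1M\sum_m\|x_m-c_*\|^2=\rho^2+\|x_A-c_*\|^2 .
$$

It has mean $r_*^2$ and variance at most $D^2r_*^2/M$. Also $|\sqrt w-r_*|\le|w-r_*^2|/r_*$ and $|\rho-\sqrt w|\le\|x_A-c_*\|$. Together these give $\mathbb E_\nu(\rho-r_*)^2\le4D^2/M$. By (11), $\lambda/(2r_*)\le2\gamma_*$, so

$$
\gamma_*\,\mathbb E_{\pi_S}\|x_A-c_*\|^2\le\mathbb E_{\pi_S}\Psi\le\mathbb E_\nu\Psi\le9\gamma_*D^2/M .
$$

Apply (8) with $h=1/\sqrt{\gamma n}=2\sqrt{D/(\lambda n)}$. ∎

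### A.5 Minimax Optimality

**Proof of Theorem 4, Part 1.** On $[0,D]$ we have $-\lambda D\le V\le0$. Every worker therefore has training loss at most $\min L_S+\lambda D+\varepsilon\le\min L_S+\Delta$.

The first update of Algorithm 1 has step size one, so $c_T$ is a convex combination of workers. Hence $L_S(c_T)\le\min L_S+b_\Delta(S)$. Also $\mathbb E\min L_S\le\min L$. With $\gamma=\Delta/(8D^2)$, Theorem 2 bounds the expected gap by $(4+2\sqrt{12})GD/\sqrt{n\Delta}\le11GD/\sqrt{n\Delta}$. ∎

**Proof of Theorem 4, Part 2.**

**Construction.** Let $Q\ge n^2/\Delta$ be even, and take the data domain $[Q]=\{1,\dots,Q\}$. Put

$$
a=8\Delta\le\tfrac12,\qquad\theta=\max\{\Delta,\ (12n\Delta)^{-1/2}\}.
$$

Choose unit vectors $v_0,v_1\in\mathbb R^2$ with inner product $\sqrt{1-\theta^2}$. For each $B\subset[Q]$ with $|B|\le Q/2$, define

$$
\phi_B=\bigotimes_{z=1}^Qv_{\mathbf 1\{z\in B\}},\qquad\text{so that}\qquad\langle\phi_B,\phi_{B'}\rangle=(1-\theta^2)^{|B\triangle B'|/2}\ge0 .
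$$

Let $\Omega$ consist of the pairs $x=(w,y)$, where $w$ is a probability vector indexed by these sets and $y=\sum_Bw_B\phi_B$. This is a compact convex set of diameter at most $2$.

Let $P_z$ project the $z$-th tensor factor onto $v_1^\perp$. Then

$$
\|P_zy\|=\theta\,\Big\|\sum_{B\not\ni z}w_B\phi_B\Big\|.\tag{14}
$$

The loss is $\ell=(\ell_1+\ell_2+\ell_3)/4$, where

$$
\ell_1=\|P_zy\|,\qquad\ell_2=\theta\big(\tfrac12-\|y\|\big)_+,\qquad\ell_3=a+\sum_{|B|=n}(2w_B-1)_+\big(\mathbf 1\{z\notin B\}-a\big).
$$

Call a set $B$ of size $n$ *active* at $x$ if $w_B>1/2$. At most one set is active. So each $\ell_j$ takes values in $[0,1]$, and their Lipschitz constants are at most $1$, $1$ and $2$. Thus $\ell$ is $1$-Lipschitz with values in $[0,1]$.

The family consists of the uniform distributions on sets $A\subset[Q]$ of size $Q/2$.

**The barrier is small.** The sample contains a repeat with probability at most $n^2/Q\le\Delta$. Suppose it does not, and regard $S$ as a set of size $n$. The vertex $w_S=1$ has zero training loss.

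Let $L_S(x)\le\Delta$. Then the training mean of each $\ell_j$ is at most $a/2$. For $\ell_3$, this requires an active set $B$ with

$$
(2w_B-1)\big(a-|S\setminus B|/n\big)\ge a/2 .
$$

Hence $w_B\ge3/4$ and $|S\setminus B|\le4n\Delta$. It follows that $\langle y,\phi_S\rangle\ge\frac34(1-\theta^2)^{4n\Delta}$.

Now consider any convex combination of such points.

- The training mean of $\ell_1$ is at most $4\Delta$, by convexity.
- If $\theta=\Delta$, then $\ell_2\le\Delta/2$. Otherwise $4n\Delta\theta^2=1/3$, and Bernoulli's inequality gives $\|y\|\ge\langle y,\phi_S\rangle\ge1/2$, so $\ell_2=0$.
- A set that is active at the combination is active at one of its constituents, and so has $|S\setminus B|/n\le a/2$. The training mean of $\ell_3$ is therefore at most $a=8\Delta$.

Thus $b_\Delta(S)\le4\Delta$. Including samples with repeats, $\mathbb Eb_\Delta(S)\le5\Delta$.

**No rule does better.** The vertex $w_A=1$ has $4L=a$. At every point, the population mean of $\ell_3$ is at least $a$, because $\Pr(z\notin B)\ge3/4>a$ when $|B|=n$. So four times the excess risk is at least the population mean of $\ell_1+\ell_2$.

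Draw $A$ uniformly at random, and condition on $S$ and on the output $(w,y)$. With probability at least $3/4$, a fresh example lies outside $S$, and it is then uniform on $[Q]\setminus S$. Every index set $B$ misses a fraction $q_B\ge(Q/2-n)/Q\ge3/8$ of $[Q]\setminus S$. By (14), Jensen's inequality and the nonnegativity of the inner products,

$$
\mathbb E\ell_1\ge\frac34\,\theta\,\Big\|\sum_Bq_Bw_B\phi_B\Big\|\ge\frac\theta4\|y\| .
$$

Since $\|y\|/4+(\frac12-\|y\|)_+\ge1/8$, the excess risk averaged over $A$ is at least $\theta/32$. Finally, $\theta\ge(\Delta+1/\sqrt{n\Delta})/(1+\sqrt{12})$ and $32(1+\sqrt{12})<150$. ∎

### A.6 Sharpness of the Mean Valley Bound

**Proof of Proposition 1.** We adapt the example of Shalev-Shwartz et al. [2010]. Let $z$ be uniform on $[n^2]$, and put $a=\sqrt{\sigma/n}\le1$. The parameter has one block $x^{(B)}\in\mathbb R^3$ for each $B\subset[n^2]$ of size $n$.

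Let $C_B$ be the disc on which $x^{(B)}=(a,v)$ with $\|v\|\le1$ and all other blocks vanish. Define

$$
\Omega=\operatorname{conv}\bigcup_BC_B,\qquad\ell(x,z)=\frac12\Big(\sum_{B\not\ni z}\|x^{(B)}\|^2\Big)^{1/2}.
$$

The loss is convex and $\frac12$-Lipschitz, with values in $[0,1]$. Convexity gives $N=1$.

With probability at least $1/2$ the samples are distinct. Zero training loss then forces $x^{(B)}=0$ for all $B\ne S$, so $K(0)=C_S$ and $R(0)=1$. The domain lies in a ball of squared radius $1+\sigma/n$, so $\sigma$ is a valid flare.

Place the workers at $(a,\sqrt{1-r^2},\pm r)$ in block $S$. They have $\mathrm{MV}=r$, and their average has zero training loss. Its population loss is

$$
\frac12\Big(1-\frac1n\Big)\sqrt{a^2+1-r^2}\ \ge\ \frac14\sqrt{1-r^2+\sigma/n}.\qquad∎
$$
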